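# A Dual Variable Metric Algorithm That Is Q-Superlinear Wherever Some Fixed Metric Has Order Greater Than One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a variable metric algorithm for minimizing a convex composite function, such as the exact penalty function of a nonconvex program. Its matrices are positive definite, and for nonlinear programs its subproblem is Han's dual quadratic program with simple bounds. The matrix is corrected in hindsight, by a rank-two formula that uses no difference of gradients.

If the data have locally Lipschitz gradients and the initial level set is bounded, the algorithm terminates at, or accumulates at, a stationary point. Suppose that at some accumulation point there exists a fixed positive definite matrix with which the basic iteration has order greater than one. We prove that the whole sequence then converges Q-superlinearly, whatever the positive definite starting matrix, and that the matrices and their inverses stay bounded.

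For a nonlinear program with Lipschitz second derivatives and a unique multiplier lying below the imposed bound, such a matrix exists if and only if the Hessian of the Lagrangian is positive definite on the span of the critical cone. The full Hessian may be singular or indefinite, and strict complementarity is not needed.

## 1. Introduction

In the dual variable metric algorithm of Han [11], each step comes from a quadratic program in the multipliers whose only constraints are bounds. This program is convex when the matrix of the method is positive definite. The Hessian of the Lagrangian, which the inverse of that matrix is meant to approximate, is often indefinite. Han's theorem for the BFGS update therefore assumes a positive definite Hessian, or else uses a penalty Lagrangian with a sufficiently large parameter. It also needs an accurate starting point and an accurate starting matrix.

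Much later work has addressed this conflict between convex subproblems and fast convergence; see the survey [3].

- Han's global theory [12] assumes that the matrices are bounded and uniformly positive definite.
- Powell [15] damped the BFGS update and obtained an R-superlinear rate, assuming convergence and bounds on the matrices.
- Projected Hessian methods [14] converge locally at a two-step Q-superlinear rate.
- Tapia [16] obtained local Q-superlinear convergence from updates built on the augmented Lagrangian.
- Byrd, Tapia and Zhang [6] chose the augmentation adaptively and proved an R-superlinear rate for convergent runs.

All of these approximate a Hessian, and their hypotheses serve to make that Hessian suitable. We ask a different question. Suppose that *some* positive definite matrix would make the iteration converge rapidly. Can an algorithm that is told nothing about this matrix converge Q-superlinearly as well?

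The answer is yes when "rapidly" means with order greater than one (Theorem 5.1). The only other hypotheses are locally Lipschitz gradients and a bounded level set. We know of no earlier theorem of this kind for constrained optimization. It reduces the rate question to an existence question about one matrix, which we answer for several classes of problems in Section 6.

Two observations lead to the result. First, the steps produced by two matrices *at the same point* satisfy an inequality that expresses only the convexity of the subproblem. Second, the step of the unknown good matrix becomes known in hindsight, because it ends almost at the solution, and so does any much later iterate. The inequality then gives a direction in which to move the current matrix. That direction is, up to normalization, formula (5.13) of [11], a non-secant update that Han records in passing.

We borrow the composite model from Fletcher [9], the watchdog test from [7], and the trace–determinant function from Byrd and Nocedal [5]. Learning a metric online is the subject of [10, 13, 17], which obtain superlinear rates for convex or monotone problems. Correcting an objective by comparing its minimizer with an observed decision is familiar in inverse optimization [1].

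Section 2 states the algorithm and Section 3 proves convergence. Section 4 studies the update, and Section 5 contains the main theorem. Section 6 relates its hypothesis to second-order conditions, and Section 7 collects some comments.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\|z\|_B^2=z^TBz$. A *metric* is a symmetric positive definite matrix $A$. We write $B=A^{-1}$, likewise $B'$ and $B_*$ for the inverses of $A'$ and $A_*$, and
$$\kappa(A)=\max\{\|A\|,\|A^{-1}\|\}\ge1 .$$
As in [11], $f\in LC^2[x^*]$ means that $\nabla^2f$ exists and is Lipschitz continuous near $x^*$.

## 2. Algorithm

Let $X\subset R^n$ be closed and convex and let $U\subset R^m$ be compact and convex, both nonempty. Let $f:R^n\to R$ and $c:R^n\to R^m$ have locally Lipschitz first derivatives. With $L(x,u)=f(x)+u^Tc(x)$, we consider
$$\min_{x\in X}\ P(x),\qquad P(x)=\max_{u\in U}L(x,u).\tag{2.1}$$
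The main example is the nonlinear program
$$\text{(NLP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0 .$$
Here we take $X=R^n$ and $c=(g,h)$. The set $U$ is the box given by $0\le u_i\le\rho$ for the inequalities and $|u_i|\le\rho$ for the equalities, so $P$ is the $\ell_1$ exact penalty function. Other choices of $U$ give minimax problems and exact penalties for semidefinite or second-order cone constraints.

The linearization
$$\ell(x,z)=\max_{u\in U}\{L(x,u)+\nabla_xL(x,u)^T(z-x)\}$$
is convex in $z$. On each bounded set there is a constant $M$ such that
$$|P(z)-\ell(x,z)|\le M\|z-x\|^2 .\tag{2.2}$$

**Definition 2.1.** For $x\in X$ and a metric $A$, let
$$p_A(x)=\operatorname*{argmin}_{z\in X}\ \Big\{\ell(x,z)+\tfrac12\|z-x\|_B^2\Big\},\qquad d_A(x)=p_A(x)-x .$$
The point $x$ is *stationary* if it minimizes $\ell(x,\cdot)$ on $X$. □

With $p=p_A(x)$ and $d=d_A(x)$, the optimality condition is
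$$\ell(x,z)\ge\ell(x,p)-(Bd)^T(z-p)\qquad\text{for all }z\in X.\tag{2.3}$$
In particular, $x$ is stationary if and only if $d_A(x)=0$.

When $X=R^n$, the minimax theorem gives $d_A(x)=-A\nabla_xL(x,u)$, where $u$ solves
$$\min_{u\in U}\ \tfrac12\nabla_xL(x,u)^TA\,\nabla_xL(x,u)-u^Tc(x).\tag{2.4}$$
This $u$ also maximizes $v^T\big(c(x)+\nabla c(x)^Td_A(x)\big)$ over $v\in U$. For (NLP), problem (2.4) is Han's subproblem with the added bound $\rho$ on the multipliers.

The algorithm works in cycles, and the matrix is constant within a cycle. During a cycle it remembers one iterate $b$ at which the ratio
$$r_A(z)=\frac{\|d_A(p_A(z))\|}{\|d_A(z)\|}$$
was nearly largest, together with the value $\tau$ of that ratio. To *examine* a point $z$ means: if $r_A(z)>2\tau$, set $\tau=r_A(z)$ and $b=z$.

**Algorithm.** Stop whenever a computed step $d_A(\cdot)$ is zero.

*Step 1.* Choose $x=x^0\in X$ and a metric $A_1$. Set $j=1$.

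*Step 2.* Begin cycle $j$. Set $A=A_j$, $\kappa_j=\kappa(A_j)$, $\eta_j=(j+\kappa_j)^{-\log(j+1)}$ and $\tau=0$.

*Step 3.* Compute $x'=p_A(x)$ and $x''=p_A(x')$, and examine $x$.

*Step 4.* If
$$P(x'')\le P(x)-\|x'-x\|^3-\|x''-x'\|^3,\tag{2.5}$$
take $x'$ and $x''$ as the next two iterates and examine $x'$. Otherwise take $x+\alpha d_A(x)$ as the next iterate, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with
$$P(x+\alpha d_A(x))\le P(x)-\|\alpha d_A(x)\|^3 .\tag{2.6}$$
In either case let $x$ be the newest iterate.

*Step 5.* If $\|d_A(x)\|>\eta_j\|d_A(b)\|$, go to Step 3.

*Step 6.* Put $s=x-b$ and $w=x-p_A(b)$, and set
$$A_{j+1}=A+\frac{ws^T+sw^T}{2(\|s\|_B^2+\|w\|_B^2)} .\tag{2.7}$$
Increase $j$ by one and go to Step 2. □

The first examination in a cycle always defines $b$. In Step 6 we have $s\ne0$, because $\eta_j<1$. We write $\{x^k\}$ for the sequence of all iterates, and we call the values of $x$ in Step 3 *base points*. When (2.5) holds throughout a cycle, each iterate costs one evaluation of the functions and their gradients and one subproblem, and the cycle costs one further subproblem.

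The tolerances are chosen so that, for every fixed $\nu$,
$$\kappa_j^{\nu}\eta_j\le j^{-2}\qquad\text{for all large }j.\tag{2.8}$$

**Lemma 2.2.** The update (2.7) satisfies $\frac12A\preceq A_{j+1}\preceq\frac32A$. Hence every $A_j$ is a metric, and $\kappa_{j+1}\le2\kappa_j$.

*Proof.* Let $\Delta$ be the denominator in (2.7) and let $q=\|s\|_B\|w\|_B$. The nonzero eigenvalues of $B^{1/2}(A_{j+1}-A)B^{1/2}$ are the nonzero numbers among
$$\lambda_\pm=(w^TBs\pm q)/\Delta .\tag{2.9}$$
They satisfy $|\lambda_\pm|\le2q/\Delta\le\frac12$. □

## 3. Convergence Theorems

In Sections 3 to 5 we assume that the level set $\{x\in X:P(x)\le P(x^0)\}$ is bounded. We also assume that the algorithm does not stop, since otherwise it has found a stationary point.

**Lemma 3.1.** Let $x\in X$, let $A$ and $A'$ be metrics, and put $d=d_A(x)$ and $d'=d_{A'}(x)$. Then
$$(Bd-B'd')^T(d-d')\le0,\tag{3.1}$$
$$\|d\|\le\kappa(A)\,\big(\kappa(A)+\kappa(A')\big)\,\|d'\|,\tag{3.2}$$
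$$\|d\|\le\kappa(A)\max_{u\in U}\|\nabla_xL(x,u)\|.\tag{3.3}$$
If (2.2) holds on the segment from $x$ to $x+d$, then for $0\le\alpha\le1$,
$$P(x+\alpha d)\le P(x)-\alpha\|d\|_B^2+M\alpha^2\|d\|^2.\tag{3.4}$$

*Proof.* Write (2.3) for $A$ with $z=x+d'$, and for $A'$ with $z=x+d$. Their sum is (3.1). It implies $\|d\|_B^2\le d^T(B+B')d'$, which gives (3.2).

With $z=x$, (2.3) becomes $\ell(x,x+d)\le P(x)-\|d\|_B^2$. The function $\ell(x,\cdot)$ has Lipschitz constant $\max_u\|\nabla_xL(x,u)\|$, so (3.3) follows. Convexity of $\ell(x,\cdot)$ and (2.2) give (3.4). □

By (3.4), the search in Step 4 is finite.

**Theorem 3.2.** The sequence $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and $P$ has the same value at all its accumulation points. At least one accumulation point is stationary.

*Proof.* The values of $P$ decrease along the base points and are bounded below. By (2.5) and (2.6), $\sum\|x^{k+1}-x^k\|^3<\infty$. Every iterate is a base point or immediately follows one. This proves the first three assertions.

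By passing to the limit in (2.3), any limit of points along which $d_I\to0$ is stationary. So it suffices to find such a subsequence.

Suppose there are finitely many cycles. Then $A$ is eventually constant, and by (3.3) the trial points $x+d_A(x)$ are bounded. By (3.4), the test (2.6) holds as soon as $2M\kappa(A)\alpha\le1$ and $2\kappa(A)\alpha^2\|d_A(x)\|\le1$. The accepted values of $\alpha$ are therefore bounded away from zero. Hence $d_A(x)\to0$ along the base points, and $d_I(x)\to0$ by (3.2).

Suppose there are infinitely many cycles. Let $\hat x_j$ and $b_j$ be the values of $x$ and $b$ in Step 6 of cycle $j$. Let $G$ bound $\|\nabla_xL(x^k,u)\|$ for all $k$ and all $u\in U$. Since $b_j$ is an iterate, (3.2), Step 5, (3.3) and (2.8) give
$$\|d_I(\hat x_j)\|\le(1+\kappa_j)\,\eta_j\,\|d_{A_j}(b_j)\|\le(1+\kappa_j)\,\eta_j\,\kappa_jG\to0 .\qquad\square$$

The hypothesis of the main theorem is the following.

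**Definition 3.3.** A point $x^*\in X$ satisfies *condition* (S) if there are a metric $A_*$ and numbers $K,\gamma>0$ such that
$$\|p_{A_*}(x)-x^*\|\le K\|x-x^*\|^{1+\gamma}\qquad\text{for all }x\in X\text{ near }x^* .\qquad\square$$

The algorithm is given neither $A_*$ nor $K$ nor $\gamma$. From now on, $C$ denotes positive constants that do not depend on the point, the metric $A$ or the indices $j,k$.

**Lemma 3.4.** Let $x^*$ satisfy (S). There are a ball $N$ about $x^*$ and a number $\mu>0$ such that, for all $x\in X\cap N$ and every metric $A$, with $e=x-x^*$ and $\kappa=\kappa(A)$,
$$P(x)\ge P(x^*)+\mu\|e\|^2,\tag{3.5}$$
$$\|e\|\le C\kappa\|d_A(x)\|,\qquad\|d_A(x)\|\le C\kappa^2\|e\|,\tag{3.6}$$
$$P(p_A(x))\le P(x^*)+C\kappa^4\|e\|^2\qquad\text{if }p_A(x)\in N.\tag{3.7}$$

*Proof.* Choose $N$ so that $\|p_{A_*}(x)-x^*\|\le\frac12\|e\|$ on $X\cap N$. Then
$$\tfrac12\|e\|\le\|d_{A_*}(x)\|\le\tfrac32\|e\|.$$
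Applying (3.2) in both directions gives (3.6).

Let $M$ be the constant of (2.2) on $N$, and let $\lambda$ be the least eigenvalue of $B_*$. Fix $\alpha\in(0,1]$ with $M\alpha\le\lambda/2$, and define $z^0=x$ and $z^{i+1}=z^i+\alpha d_{A_*}(z^i)$. These points lie in $X$ and satisfy $\|z^{i+1}-x^*\|\le(1-\alpha/2)\|z^i-x^*\|$, so they converge to $x^*$. By (3.4), each step lowers $P$ by at least $\frac12\alpha\lambda\|d_{A_*}(z^i)\|^2$. Therefore
$$P(x^*)\le P(z^1)\le P(x)-\tfrac18\alpha\lambda\|e\|^2,$$
which is (3.5).

For (3.7), the definition of $p=p_A(x)$ and (2.2) give
$$\ell(x,p)\le\ell(x,x^*)+\tfrac12\|e\|_B^2\le P(x^*)+(M+\kappa/2)\|e\|^2 .$$
Now use $P(p)\le\ell(x,p)+M\|d_A(x)\|^2$ and (3.6). □

Let $E_j$ be the largest distance from $x^*$ of an iterate of cycle $j$, including the point at which the cycle begins.

**Theorem 3.5.** If an accumulation point $x^*$ of $\{x^k\}$ satisfies (S), then $x^k\to x^*$, every cycle ends, and $E_{j+1}/E_j\to0$.

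*Proof.* By Theorem 3.2 and (3.5), $x^*$ is the only accumulation point in $N$. If the sequence left $N$ infinitely often, then, since $x^{k+1}-x^k\to0$, it would visit a closed annulus inside $N$ infinitely often and would accumulate there. Hence $x^k\to x^*$.

Suppose some cycle never ends. Its matrix $A$ is fixed, so (3.6) shows that $r_A(z)$ is bounded for $z$ near $x^*$. After its first change, $\tau$ more than doubles at every change, so $b$ is eventually constant. But $d_A(x^k)\to0$ by (3.6), and so Step 5 ends the cycle. This is a contradiction.

Put $\epsilon_j=\|\hat x_j-x^*\|$. For large $j$, Step 5 and (3.6) give
$$\epsilon_j\le C\kappa_j^3\eta_j\|b_j-x^*\|\le C\kappa_j^3\eta_jE_j .\tag{3.8}$$

Consider the first pass through Steps 3 and 4 in cycle $j+1$. There $x=\hat x_j$ and $\kappa(A)\le2\kappa_j$. By (3.6), (3.8) and (2.8), for large $j$ the points $x'$ and $x''$ lie in $N$, with
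$$\|x'-x^*\|\le C\kappa_j^2\epsilon_j,\qquad\|x''-x^*\|\le C\kappa_j^4\epsilon_j .$$
By (3.7), both $P(x')$ and $P(x'')$ are at most $P(x^*)+C\kappa_j^8\epsilon_j^2$.

If the next base point is neither $x'$ nor $x''$, then $\alpha=1$ failed the test (2.6). In that case
$$P(x)<P(x')+\|x'-x\|^3\le P(x^*)+C\kappa_j^8\epsilon_j^2 .$$
So in every case all later base points satisfy $P\le P(x^*)+C\kappa_j^8\epsilon_j^2$. By (3.5), they lie within $C\kappa_j^4\epsilon_j$ of $x^*$.

The other iterates of cycle $j+1$ are images of base points under $p_A$. By (3.6), they lie within $C\kappa_j^6\epsilon_j$ of $x^*$. With (3.8) we obtain $E_{j+1}\le C\kappa_j^9\eta_jE_j$, and (2.8) completes the proof. □

## 4. The Update

We measure the distance from $A$ to the unknown metric $A_*$ by
$$\psi(A)=\operatorname{tr}(B_*A)-\log\det(B_*A).$$
This is the sum of $\lambda-\log\lambda$ over the eigenvalues of $B_*A$. Hence $\psi\ge n$, and an upper bound on $\psi(A)$ gives an upper bound on $\kappa(A)$.

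Both lemmas of this section concern the quadratic form
$$\Phi(s,w)=w^T(B_*-B)s+\|w\|_B^2 .$$

**Lemma 4.1.** For any $s\ne0$ and any $w$, the matrix $\bar A$ given by the right side of (2.7) satisfies
$$\psi(\bar A)\le\psi(A)+\frac{\Phi(s,w)-\frac13\|w\|_B^2}{\|s\|_B^2+\|w\|_B^2}.\tag{4.1}$$

*Proof.* We use the notation of Lemma 2.2. The trace increases by $2w^TB_*s/\Delta$, and $\lambda_++\lambda_-=2w^TBs/\Delta$. Hence
$$\psi(\bar A)-\psi(A)=\frac2\Delta\,w^T(B_*-B)s+\sum_\pm\big(\lambda_\pm-\log(1+\lambda_\pm)\big).$$
For $\lambda\ge-2q/\Delta$,
$$\lambda-\log(1+\lambda)=\int_0^\lambda\frac{t\,dt}{1+t}\le\frac{\lambda^2}{2(1-2q/\Delta)} .$$
By (2.9), $\lambda_+^2+\lambda_-^2\le4q^2/\Delta^2$. Also
$$\Delta-2q=2\big(\|w\|_B-\tfrac12\|s\|_B\big)^2+\tfrac32\|s\|_B^2\ge\tfrac32\|s\|_B^2 .$$
The sum over $\pm$ is therefore at most
$$\frac{2q^2}{\Delta(\Delta-2q)}\le\frac{4\|w\|_B^2}{3\Delta}.$$
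Substituting $\Delta=2(\|s\|_B^2+\|w\|_B^2)$ gives (4.1). □

So the update lowers $\psi$ whenever $\Phi\le0$ and $w\neq0$. The next lemma says that $\Phi\le0$ would hold if the last iterate of the cycle were exactly the point to which $A_*$ sends $b$.

**Lemma 4.2.** For any $b\in X$, the vectors $s^\circ=p_{A_*}(b)-b$ and $w^\circ=p_{A_*}(b)-p_A(b)$ satisfy $\Phi(s^\circ,w^\circ)\le0$.

*Proof.* We have $d_{A_*}(b)=s^\circ$ and $d_A(b)=s^\circ-w^\circ$. Inequality (3.1) at $b$ reads
$$\big(B(s^\circ-w^\circ)-B_*s^\circ\big)^T(-w^\circ)\le0 ,$$
and its left side is $\Phi(s^\circ,w^\circ)$. □

## 5. Superlinear Rate of Convergence

**Theorem 5.1.** Let $f$ and $c$ have locally Lipschitz first derivatives, let the level set of $P$ at $x^0$ be bounded, and let $A_1$ be any metric. Suppose the algorithm generates an infinite sequence with an accumulation point $x^*$ that satisfies (S). Then:

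(a) the matrices $A_j$ and $A_j^{-1}$ are bounded;

(b) the test (2.5) fails only finitely often, so eventually every step is a full step;

(c) $x^k\to x^*$ and $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to0$;

(d) for every $a<\frac12$, $\|x^k-x^*\|\le k^{-ak}$ for all large $k$.

*Proof.* Theorem 3.5 applies. We consider only large $j$.

(a) In Step 6 of cycle $j$, put $e=b_j-x^*$ and $\xi=\hat x_j-p_{A_*}(b_j)$. By (3.8) and (S),
$$\|\xi\|\le\delta_j\|e\|,\qquad\delta_j=C\kappa_j^3\eta_j+KE_j^\gamma .$$
Lemma 2.2 gives $\kappa_j\le2^j\kappa_1$, while Theorem 3.5 shows that $E_j$ tends to zero faster than every geometric sequence. With (2.8), this gives
$$\sum_j\kappa_j^4\delta_j<\infty .\tag{5.1}$$

By (3.8) and (2.8), $\frac12\|e\|\le\|s\|\le2\|e\|$. Since $w=s-d_A(b_j)$, (3.6) gives $\|w\|\le C\kappa_j^2\|e\|$.

Lemma 4.2 says that $\Phi(s-\xi,w-\xi)\le0$. The coefficients of $\Phi$ are bounded by $C\kappa_j$, so
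$$\Phi(s,w)\le C\kappa_j\|\xi\|\,\big(\|s\|+\|w\|+\|\xi\|\big)\le C\kappa_j^3\delta_j\|e\|^2 .$$
Moreover, $\|s\|_B^2\ge\|e\|^2/(4\kappa_j)$. With $t_j=\|w\|_B/\|s\|_B$, Lemma 4.1 now gives
$$\psi(A_{j+1})\le\psi(A_j)-\frac{t_j^2}{3(1+t_j^2)}+C\kappa_j^4\delta_j .$$
By (5.1), $\psi(A_j)$ is bounded, which proves (a). Since $\psi\ge n$, we also get $\sum t_j^2/(1+t_j^2)<\infty$, and hence $\sum t_j^2<\infty$. From here on, powers of $\kappa_j$ are absorbed into $C$.

(b) Let $\tau_j=r_{A_j}(b_j)$ be the final value of $\tau$ in cycle $j$. We have
$$\|p_{A_j}(b_j)-x^*\|\le\|w\|+\epsilon_j\le C(t_j+\eta_j)\|b_j-x^*\|.$$
By (3.6), $\tau_j\le C(t_j+\eta_j)$, so
$$\sum_j\tau_j^2<\infty .\tag{5.2}$$
Every point $z$ examined in cycle $j$ has $r_{A_j}(z)\le2\tau_j$. Using (3.6) again,
$$\|p_{A_j}(z)-x^*\|\le C\,r_{A_j}(z)\,\|z-x^*\|\le C\tau_j\|z-x^*\| .\tag{5.3}$$

The base point $x$ of each pass is examined. Thus (3.7) at $x'$ and (5.3) at $x$ give
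$$P(x'')-P(x^*)\le C\|x'-x^*\|^2\le C\tau_j^2\|x-x^*\|^2 .$$
The two cubic terms in (2.5) are $O(\|x-x^*\|^3)$, whereas $P(x)-P(x^*)\ge\mu\|x-x^*\|^2$. So (2.5) holds in every pass of every sufficiently late cycle.

(c) By (b), each late iterate $x^k$ is examined in some cycle $j$ and is followed by $x^{k+1}=p_{A_j}(x^k)$. Every cycle ends, so $j\to\infty$ as $k\to\infty$. The assertion follows from (5.2) and (5.3).

(d) Fix $a'\in(0,\frac12)$ with $a'>a$. For a given large $k$, put $\theta=k^{-a'}$. Discard finitely many cycles, so that in the others all steps are full, $\tau_j\le\frac14$, and the error never increases. Call an iterate $z$ *slow* if $r_A(z)\ge\theta$ when it is examined. We count the slow iterates among the first $k$.

Within a cycle, $\|d_A\|$ is at least halved at each iterate. By Step 5, one value of $b$ therefore lasts for at most $\log_2(1/\eta_j)+3$ iterates. Since $j\le k+1$ and $\kappa_j$ is bounded, this number is $O(\log^2k)$.

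After a slow iterate has been examined, $\theta/2\le\tau\le\frac14$. In one cycle, $\tau$ takes $O(\log k)$ values in this range. So each cycle contains $O(\log^3k)$ slow iterates.

By (5.2), only $O(\theta^{-2})$ cycles contain a slow iterate. The total is thus $O(k^{2a'}\log^3k)=o(k)$. By (5.3), every other iterate multiplies the error by at most $C\theta$. Hence
$$\|x^k-x^*\|\le C\,(Ck^{-a'})^{k-o(k)},$$
which implies (d). □

## 6. Second-Order Conditions

We now determine when (S) holds. First let $X=R^n$, let $x^*$ be stationary, and let $f,c\in LC^2[x^*]$. Define
$$U^*=\operatorname*{argmax}_{u\in U}u^Tc(x^*),\qquad D=\{\nabla_xL(x^*,u):u\in U^*\},\qquad\Lambda=\{u\in U^*:\nabla_xL(x^*,u)=0\}.$$
Thus $D$ is the subdifferential of $P$ at $x^*$, and $\Lambda$ is the nonempty set of multipliers. Let
$$V=\{v:\ \pm\varepsilon v\in D\text{ for some }\varepsilon>0\},\qquad T=V^\perp,\qquad H(u)=\nabla_{xx}L(x^*,u).$$
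Since $D$ is convex, $V$ is a subspace, and $D$ contains a ball of $V$ about $0$ of some radius $\varepsilon_0>0$. We use the following condition.

**(M)** For each $z\in T$, the vector $H(u)z$ is the same for all $u\in\Lambda$.

Condition (M) holds if the multiplier is unique. It also holds if the multipliers differ only in components that belong to affine functions $c_i$, or if $T=\{0\}$.

**Theorem 6.1.** In this setting, let $U$ be semialgebraic and let (M) hold. If $H(u^*)$ is positive definite on $T$ for some $u^*\in\Lambda$, then $x^*$ satisfies (S).

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$. For large $\alpha$, the matrix $B_*=H(u^*)+\alpha\Pi$ is positive definite. For every $\bar u\in\Lambda$, the symmetric matrix $B_*-H(\bar u)$ vanishes on $T$ by (M), so its range lies in $V$.

Let $x=x^*+e$ with $e$ small, and put $a=p_{A_*}(x)-x^*$. Let $u$ solve (2.4) for $A_*$, and let $\bar u$ be the point of $\Lambda$ nearest to $u$.

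The vector $v=(B_*-H(\bar u))e$ lies in $V$. If $v=0$, put $\tilde u=\bar u$. Otherwise choose $u'\in U^*$ with $\nabla_xL(x^*,u')=\varepsilon_0v/\|v\|$, and put
$$\tilde u=\bar u+\frac{\|v\|}{\varepsilon_0}(u'-\bar u).$$
In both cases $\tilde u\in U^*$, $\|\tilde u-\bar u\|\le C\|e\|$ and $\nabla_xL(x^*,\tilde u)=v$. Therefore
$$\nabla_xL(x,\tilde u)=v+H(\bar u)e+O(\|e\|^2)=B_*e+O(\|e\|^2).$$
Since $\nabla_xL(x,u)=B_*(e-a)$, subtraction gives
$$\nabla c(x)(u-\tilde u)=-B_*a+O(\|e\|^2).\tag{6.1}$$

Put
$$y=c(x)+\nabla c(x)^T(a-e)=c(x^*)+\nabla c(x)^Ta+O(\|e\|^2).$$
Over $U$, the vector $u$ maximizes the inner product with $y$, and $\tilde u$ maximizes the inner product with $c(x^*)$. Hence $(u-\tilde u)^T(y-c(x^*))\ge0$. With (6.1), this gives
$$a^TB_*a\le C\|e\|^2\big(\|a\|+\|u-\tilde u\|\big).\tag{6.2}$$
Because $U$ is bounded, (6.2) gives $\|a\|\le C\|e\|$, and so $\|y-c(x^*)\|\le C\|e\|$. It follows that
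$$\phi(u):=\|\nabla_xL(x^*,u)\|+\max_{u''\in U}(u''-u)^Tc(x^*)\le C\|e\| .$$

We use the Łojasiewicz inequality [2, Corollary 2.6.7]: if $\chi$ and $\phi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\chi$ vanishes wherever $\phi$ does, then $|\chi|\le C|\phi|^\beta$ for some $\beta\in(0,1]$. Taking $\chi=\operatorname{dist}(\cdot,\Lambda)$ on $U$, we get $\|u-\bar u\|\le C\|e\|^\beta$. Then $\|u-\tilde u\|\le C\|e\|^\beta$, and (6.2) gives $\|a\|\le C\|e\|^{1+\beta/2}$. □

Theorem 6.1 applies, for example, to a semidefinite constraint, with $U=\{Y\succeq0:\operatorname{tr}Y\le\rho\}$. For polytopes it has a converse.

**Theorem 6.2.** In the same setting, let $U$ be a polytope, let (M) hold, and let $u^*\in\Lambda$. The following are equivalent:

(i) $H(u^*)$ is positive definite on $T$;

(ii) $x^*$ satisfies (S);

(iii) some metric $A$ has $p_A(x)-x^*=o(\|x-x^*\|)$ as $x\to x^*$.

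*Proof.* Only the implication from (iii) to (i) remains. Let $x=x^*+e$, and let $u$ solve (2.4). As $e\to0$, we have $c(x)+\nabla c(x)^Td_A(x)\to c(x^*)$. Since $U$ is a polytope, this forces $u\in U^*$ for small $e$.

Also $\nabla_xL(x,u)=Be+o(\|e\|)$, so $\operatorname{dist}(u,\Lambda)\to0$ by compactness. With $\bar u\in\Lambda$ nearest to $u$,
$$\nabla_xL(x^*,u)=(B-H(\bar u))e+o(\|e\|).$$
The left side lies in the cone $Q$ generated by $D$. This cone is polyhedral, hence closed, and $Q\cap(-Q)=V$. By (M), $(H(\bar u)-H(u^*))e\in V$. Therefore $(B-H(u^*))e$ lies within $o(\|e\|)$ of $Q$.

By homogeneity, $(B-H(u^*))e\in Q$ for every $e\in R^n$. Replacing $e$ by $-e$ shows that this vector lies in $V$. Hence $z^TH(u^*)z=z^TBz>0$ for all nonzero $z\in T$. □

Now let $(x^*,u^*)$ be a Kuhn–Tucker pair of (NLP) with $\|u^*\|_\infty<\rho$. Then $\nabla_xL(x^*,u)=\nabla c(x^*)(u-u^*)$. So the polar of $Q$ is the usual critical cone, consisting of the vectors $z$ with
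$$\nabla h(x^*)^Tz=0,\qquad\nabla g_i(x^*)^Tz=0\ \text{ if }u_i^*>0,\qquad\nabla g_i(x^*)^Tz\le0\ \text{ if }g_i(x^*)=0 .$$
The span of this cone is $T$.

**Corollary 6.3.** Let $x^*$ be a Kuhn–Tucker point of (NLP) with a unique multiplier $u^*$. Let $f,g,h\in LC^2[x^*]$ and $\rho>\|u^*\|_\infty$, and let $\nabla_{xx}L(x^*,u^*)$ be positive definite on the span of the critical cone.

(a) If the level set of $P$ at $x^0$ is bounded and $x^*$ is an accumulation point of the iterates, then all the conclusions of Theorem 5.1 hold.

(b) If $f$ and $g$ are convex and $h$ is affine, then for every $x^0$ and every metric $A_1$ the algorithm either stops at $x^*$ or converges to it Q-superlinearly.

*Proof.* Part (a) follows from Theorems 6.1 and 5.1. In (b), $P$ is convex. By (3.5), its level sets are bounded and $x^*$ is its only stationary point. Apply Theorem 3.2 and part (a). □

The Jacobian uniqueness condition of [11] implies both the uniqueness of the multiplier and the definiteness assumed here.

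Condition (S) can also hold when the Hessian is indefinite on the span of the critical cone. This happens when bounds are kept in $X$, so that the iterates satisfy them.

**Theorem 6.4.** Let $X=R^n_+$ and $P=f\in LC^2[x^*]$. Let $x^*$ be stationary, and put
$$S=\{i:\partial_if(x^*)>0\},\qquad W=\{i:x_i^*=\partial_if(x^*)=0\}.$$
Suppose that $z^T\nabla^2f(x^*)z>0$ whenever $z\ne0$, $z_S=0$ and $z_W\ge0$. If $|W|\le4$, then $x^*$ satisfies (S). For $|W|=5$ this conclusion can fail.

*Proof.* We use two facts from [8]. Every copositive matrix of order at most four is the sum of a positive semidefinite matrix and a symmetric nonnegative matrix. Horn's copositive matrix $H_0$, of order five, is not such a sum.

Let $H=\nabla^2f(x^*)$ and $F=\{i:x_i^*>0\}$. Then $H_{FF}$ is positive definite, and
$$\Sigma=H_{WW}-H_{WF}H_{FF}^{-1}H_{FW}$$
is strictly copositive. Apply the first fact to $\Sigma-\varepsilon I$ for small $\varepsilon>0$. This gives a symmetric nonnegative matrix $Y$ such that $\Sigma-Y$ is positive definite.

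Extend $Y$ by zeros to order $n$, and let $\Pi_S$ be the projection onto the coordinates in $S$. For large $\alpha$, the matrix $B_*=H-Y+\alpha\Pi_S$ is positive definite.

Let $x=x^*+e\in X$, so that $e_W\ge0$. The objective that defines $p_{A_*}(x)$ has, at $x^*$, the gradient
$$\nabla f(x)-B_*e=v+O(\|e\|^2),\qquad v=\nabla f(x^*)+Ye-\alpha\Pi_Se .$$
For small $e$ we have $v_F=0$, $v_W\ge0$ and $v_S>0$. So $x^*$ solves the subproblem after a change of order $\|e\|^2$ in its linear term. Strong convexity gives $\|p_{A_*}(x)-x^*\|=O(\|e\|^2)$.

For the last assertion, note that the sums described above form a closed cone. Hence $H=H_0+\varepsilon I$ is not such a sum for small $\varepsilon>0$. Take $f(x)=\frac12x^THx$ and $x^*=0$. Each $p_A$ is positively homogeneous, so (S) would force $p_{A_*}\equiv0$. That means $(H-B_*)x\ge0$ for all $x\ge0$, so $H-B_*$ is nonnegative. This is a contradiction. □

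For example, Theorems 5.1 and 6.4 apply to $f=x_1^2+4x_1x_2+x_2^2$ on $R^2_+$. The multipliers are zero, so the penalty Lagrangian of [11] at these multipliers equals $f$ on the feasible set. No penalty parameter makes it convex near the solution.

## 7. Comments

(1) Let $X=R^n$ and put $y=-\nabla_xL(b,u)$, where $u$ solves (2.4) at $b$. Then $w=s-Ay$, and the numerator in (2.7) is
$$(s-Ay)s^T+s(s-Ay)^T .$$
This is the numerator of update (5.13) in [11]. The ratio of our denominator to Han's $2s^Ty$ tends to one as $t_j\to0$.

The BFGS formula has an additional multiple of $ss^T$. In Lemma 4.1, that term would bring in $s^T(B_*-B)s$, which Lemma 4.2 does not control. This is why we use the non-secant formula.

(2) The number $\rho$ is the usual exact penalty bound on the multipliers, and it does not enter the update. We have kept it fixed. For a nonconvex problem, or when $\rho$ is too small, the stationary point of Theorem 3.2 may be infeasible for (NLP). Without (S), we do not claim that every accumulation point is stationary.

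(3) Theorem 5.1 needs a fixed metric of order greater than one. Under the hypotheses of Theorem 6.2 a merely superlinear fixed metric is enough, but we have not proved this in general.

(4) The rates are asymptotic. We give no bound on the number of iterations before they take effect, and we report no numerical tests.
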